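\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm,times}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\Var{Var}
\def\bB{\mathbf{B}}
\def\bP{\mathbf{P}}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\bone{\mathbf{1}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\cP{\mathcal{P}}
\def\what{\widehat}
\def\ve{\varepsilon}
\allowdisplaybreaks[1]

\begin{document}

\title{Sparse Covariance of Absolute Abundances from Compositional Data: Identifiability and Estimation without Logarithms}
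\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of sparse covariance estimation from compositional data concerns the logarithms of the unobserved absolute abundances. We ask what can be learned about the covariance of the abundances themselves. We assume that the $p$ abundances, each divided by its mean, have bounded moments of order $r>2$ and a covariance matrix with rows in an $\ell_q$-ball of radius $s$, where $0\le q<1$. The means are arbitrary and zeros are allowed. For $s\ge14$ and small $s/p$, we determine the order of the identification error in the entrywise and spectral norms. For $r\ge4$ the entrywise error is $\sqrt{s/p}$, against at most $s/p$ on the log scale, and exact sparsity does not remove it. In fact, among continuous strictly monotone scales, only the logarithm makes sparse covariances exactly identifiable. We construct an estimator, tuned to the class, by balancing the data table, winsorizing, and thresholding. When $14\le s\le p^\gamma$ for some $\gamma<1$ and $(\log p)/n+s/p$ is small, it is minimax rate optimal in the entrywise norm. It is also optimal in the spectral norm if $r\le4$ or $q\le2/3$, the rate for $r=4$ being $s\{(\log p)/n+s/p\}^{(1-q)/2}$. For off-diagonal entries, the upper bounds extend to multinomial counts, with no replacement of zeros, if the depth is of the order of the reciprocal of the smallest share of mean abundance or larger.
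\end{abstract}

\section{Introduction}
Many measurements record how a whole is divided but lose its size. Sequencing a microbial community gives the share of each taxon and not the number of organisms, and oxide percentages of rocks have the same limitation. The scientific questions, such as whether two taxa rise and fall together, usually concern absolute amounts. It has been known since \citet{Pearson} that correlations between shares can be misleading, because the shares have a common denominator.

Let $\bW=(W_1,\dots,W_p)^T$ be the vector of absolute abundances, or \emph{basis}. We observe independent copies of its composition $\bX$, where
\begin{equation}\label{eq:closure}
X_j=\frac{W_j}{\sum_{i=1}^pW_i},\quad j=1,\dots,p.
\end{equation}
Early work addressed the correlations of $\bW$ directly; \citet{Chayes} proposed an approximate test of the hypothesis that they vanish. After \citet{Aitchison}, attention moved to $\log\bW$, on which the denominator in \eqref{eq:closure} acts additively. \citet{Cao} showed that if the rows of $\Cov(\log\bW)$ have sparsity $s$, then this matrix is within $O(s/p)$, entrywise, of the centered log-ratio covariance matrix. This blessing of dimensionality led to their composition-adjusted thresholding (COAT) estimator, whose spectral norm error over $\ell_q$-balls is of order at most $s\{\sqrt{(\log p)/n}+s/p\}^{1-q}$.

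Subsequent theory has stayed on the log scale. \citet{He} allowed heavy tails, \citet{Molstad} obtained Frobenius norm bounds with no approximation term under exact row sparsity, and \citet{Zhang} treated precision matrices. In this line of work zeros must be replaced or modeled separately. Power transformations accept zeros and have been advocated as substitutes for log-ratios \citep{Tsagris,Greenacre}, and \citet{Jiang} described the spectrum of the sample covariance matrix of raw proportions when the $W_j$ are independent and identically distributed. We know of no result that says which features of the covariance of a general basis can be recovered on these scales.

In the simulations of \citet{Cao}, thresholding the covariance of the raw proportions is a naive benchmark, and it fails. This prompts the question studied here. Does the blessing of dimensionality come from the logarithm, or from sparsity alone? In particular, if $\Cov(\bW)$ itself is sparse, how well can it be estimated from $\bX$?

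We show that the blessing survives in a weaker form, and we find its exact order. Suppose that the variables $W_j/EW_j$ have bounded fourth moments and a covariance matrix of row sparsity $s$, with $s\ge14$ and $s/p$ small. Then the composition determines the entries of this matrix to within order $\sqrt{s/p}$, and no better. With only $r\in(2,4)$ moments the order is $(s/p)^{1-2/r}$. In the spectral norm a further exponent appears, which depends jointly on the tails and on the type of sparsity. The lower bounds hold even when almost all covariances are exactly zero, so no refinement of methodology can avoid them. We also classify all continuous strictly monotone scales: the logarithm permits exact identification, the powers permit approximate identification, and every other scale has an ambiguity that does not shrink with $p$.

These limits are attained by a simple estimator. Its first step scales the columns of the data table so that no taxon dominates the denominator. The method requires no distributional model and no bound on the disparity of mean abundances, and it leaves zeros as they are. We prove that it is minimax rate optimal when $14\le s\le p^\gamma$, $\gamma<1$, and $(\log p)/n+s/p$ is small. In the spectral norm this claim has one more restriction, which is met whenever $r\le4$ or $q\le2/3$.

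Several tools are borrowed. The balancing step is the matrix scaling of \citet{Sinkhorn}. \citet{Landa} proved concentration of scaling factors for bounded positive random matrices with independence along rows and columns; we need only a one-sided bound, but for dependent, heavy-tailed entries that may vanish. Winsorizing at a quantile of an independent subsample follows \citet{Lugosi}, and thresholding a robust pilot estimate follows \citet{Bickel}, \citet{Rothman}, and \citet{Avella}. One of our lower bounds on the sampling error adapts a construction of \citet{Cai}. The new ingredients are the analysis of the bias caused by normalization and the matching pairs of bases with identical compositions.

Section 2 treats identifiability, and Section 3 defines the estimator. Section 4 gives rates of convergence, lower bounds, support recovery, and the extension to counts. Section 5 discusses what remains open. The proofs are in the Appendix.

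\section{Identifiability on the Abundance Scale}
For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_1$ the largest absolute column sum, and $\|\cdot\|_2$ the spectral norm. For a random variable, $\|\cdot\|_{L^r}$ is the $L^r$-norm. We write $a\asymp b$ if $a/b$ lies between two positive constants, and we set $0^0=0$.

Assume that $W_j\ge0$ and $\sum_jW_j>0$ almost surely, and that $m_j=EW_j\in(0,\infty)$. Put $V_j=W_j/m_j$. Our target is the \emph{relative covariance matrix} $\bSigma_0=\Cov(\bV)$, with entries
\[
\sigma_{ij}^0=\frac{\Cov(W_i,W_j)}{m_im_j}.
\]
It has the same zeros, signs, and correlations as $\Cov(\bW)$, and it does not depend on the units in which the taxa are measured. For $0\le q<1$, $r>2$, and $K\ge2$, let $\cP(q,s,r,K)$ be the set of laws of $\bW$ for which
\begin{equation}\label{eq:class}
\max_jEV_j^r\le K^r,\qquad\max_i\sum_{j=1}^p|\sigma_{ij}^0|^q\le s.
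\end{equation}
The second requirement is that of \citet{Bickel}. For a log-normal basis, $\sigma_{ij}^0=\exp\{\Cov(\log W_i,\log W_j)\}-1$, so the two scales give the same network. In general, sparsity on one scale does not imply sparsity on the other.

Two bases have the same composition when one is a random multiple $F$ of the other. On the log scale, multiplication by $F$ changes the covariance by a matrix $\boldsymbol\alpha\bone^T+\bone\boldsymbol\alpha^T$, which spreads over entire rows. On the abundance scale there is also a term $E\{(F^2-1)(V_i-1)(V_j-1)\}$, and this term can be concentrated on one pair of taxa. The effect is already present in Model 1 of \citet{Cao}, where the abundances are independent and log-normal.

\begin{proposition}\label{prop:lognormal}
Let $\log\bW\sim N_p(\boldsymbol\mu,\mathbf I_p)$ with $p\ge4$. There is a positive basis $\bW'$ with the same composition, means, and variances as $\bW$, in which $W_1'$ and $W_2'$ have correlation $c/\sqrt p$ and all other pairs are uncorrelated. Here $c>0$ is an absolute constant. For each $r$, the moments $E(W_j'/m_j)^r$ are bounded uniformly in $j$ and $p$.
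\end{proposition}

To measure the worst case, let $\Delta_{\max}$ and $\Delta_2$ be the suprema of $\|\bSigma-\bSigma'\|_{\max}$ and $\|\bSigma-\bSigma'\|_2$, where $\bSigma$ and $\bSigma'$ are the relative covariance matrices of two members of $\cP(q,s,r,K)$ that give the same law to $\bX$. Define
\begin{equation}\label{eq:kappa}
\kappa_q=\frac{r-2}{r+(1-q)(r-4)_+}.
\end{equation}
Then $\kappa_0=\min(1/2,1-2/r)$ and $\kappa_0\le\kappa_q\le1-2/r$.

\begin{theorem}[Identification error]\label{thm:ident}
There is a constant $c_*>0$ such that, for $14\le s\le c_*p$,
\[
\Delta_{\max}\asymp\left(\frac sp\right)^{\kappa_0},\qquad\Delta_2\asymp s\left(\frac sp\right)^{(1-q)\kappa_q}.
\]
All constants depend only on $q$, $r$, and $K$.
\end{theorem}

For $r\ge4$, the entrywise error is the square root of the bound available on the log scale. If also $q=0$, the spectral error vanishes if and only if $s=o(p^{1/3})$. Moments beyond the fourth leave the entrywise order unchanged, but they reduce the spectral error when $q>0$, since $\kappa_q$ increases to $1/(2-q)$ as $r\to\infty$. As $r\downarrow2$ both exponents tend to zero. Tails thus affect identification itself, whereas the identifiability bound of \citet{Cao} uses only second moments.

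One could also transform the abundances by some other function $\phi$, such as $\sqrt w$ or $\log(1+w)$. Let $\mathcal M_p(\phi)$ be the set of laws of positive bases for which $\Cov\{\phi(\bW)\}$ exists and has at most one nonzero off-diagonal entry in each row. Here $\phi$ acts coordinatewise.

\begin{proposition}\label{prop:scales}
Let $\phi$ be continuous and strictly monotone on $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\phi(w)=a\log w+b$ and $p\ge7$, then the law of $\bX$ determines $\Cov\{\phi(\bW)\}$ on $\mathcal M_p(\phi)$.
\item[(b)] If $\phi(w)=aw^\alpha+b$ with $\alpha\ne0$ and $p\ge4$, then the law of $\bX$ does not determine the support of $\Cov\{\phi(\bW)\}$ on $\mathcal M_p(\phi)$.
\item[(c)] For any other $\phi$ there are a constant $c_\phi>0$ and a finite set with the following property. For every $p\ge2$, two members of $\mathcal M_p(\phi)$ with coordinates in this set have the same composition, while the correlation of $\phi(W_1)$ and $\phi(W_2)$ is zero under one and $c_\phi$ under the other.
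\end{enumerate}
\end{proposition}

Part (a) is a row-sparse variant of Proposition 2 of \citet{Cao}. In case (b), the composition of $\bW^\alpha$ is a function of $\bX$, so our upper bounds apply whenever $\bW^\alpha$ satisfies \eqref{eq:class}. The blessing of dimensionality is therefore confined to the Box--Cox family, and exact identification to its logarithmic member.

\section{A Sparse Covariance Estimator without Logarithms}
Let $\bX_1,\dots,\bX_n$ be independent copies of $\bX$. For simplicity take $n=3N$, and split the indices into sets $I_1,I_2,I_3$ of size $N$.

\subsection{Balancing}
When a few taxa make up most of a community, the denominator in \eqref{eq:closure} fluctuates with those taxa however large $p$ is. We would prefer to divide by an average of the $V_j$, but the means $m_j$ are unknown. We instead choose a nonzero vector $\bu$ of nonnegative weights such that
\begin{equation}\label{eq:balance}
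\frac1N\sum_{k\in I_1}\frac{u_jX_{kj}}{\sum_{i=1}^pu_iX_{ki}}\le\frac2p,\quad j=1,\dots,p,
\end{equation}
where $0/0=0$. In words, no taxon holds more than twice its equal share after reweighting. A solution exists for every pattern of zeros (Lemma \ref{lem:balance}), and our results hold for any measurable choice of it. For a positive table, Sinkhorn's alternating normalization of rows and columns reaches \eqref{eq:balance} in finitely many steps. For a table with zeros, a solution is obtained as a limit of solutions for positive tables. The \emph{balanced proportions} are
\[
R_{kj}=\frac{X_{kj}}{\sum_{i=1}^pu_iX_{ki}},\quad k\in I_2\cup I_3,
\]
with $R_{kj}=0$ if the denominator vanishes.

\subsection{Winsorization and Thresholding}
Large values of $R_{kj}$ can come from the tail of $W_j$ or from an occasional small denominator. Both are handled by one truncation. Given $\ve\in(0,1/4)$, let $\hat t_j$ be the $\lceil N\ve\rceil$th largest of the values $R_{kj}$, $k\in I_2$. Put $\check R_{kj}=\min(R_{kj},\hat t_j)$ and
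\[
\hat\gamma_{ij}=\frac{N^{-1}\sum_{k\in I_3}\check R_{ki}\check R_{kj}}{(N^{-1}\sum_{k\in I_3}\check R_{ki})(N^{-1}\sum_{k\in I_3}\check R_{kj})}-1,
\]
with $\hat\gamma_{ij}=0$ if the denominator vanishes. Our estimator is
\begin{equation}\label{eq:est}
\what\bSigma=(\hat\sigma_{ij})_{p\times p},\qquad\hat\sigma_{ij}=S_\lambda(\hat\gamma_{ij}).
\end{equation}
Here $S_\lambda$ is any rule that vanishes on $[-\lambda,\lambda]$ and satisfies $|S_\lambda(z)-z|\le\lambda$ for all $z$, such as soft thresholding.

\section{Theoretical Properties}
\subsection{Assumptions}
Write $\eta=(\log p)/n+s/p$. Unless stated otherwise, constants depend only on $q$, $r$, $K$, the number $\gamma$ below, and the tuning constants $C_1$ and $C_2$.

\begin{condition}\label{cond:class}
The law of $\bW$ belongs to $\cP(q,s,r,K)$, where $s\ge1$.
\end{condition}

\begin{condition}\label{cond:dim}
We have $\eta\le c_*$ for a sufficiently small constant $c_*>0$.
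\end{condition}

\begin{condition}\label{cond:poly}
We have $14\le s\le p^\gamma$ for a constant $\gamma<1$.
\end{condition}

Condition \ref{cond:class} involves only marginal moments and covariances. It allows any dependence of higher order, any means, and abundances that vanish with probability as large as $1-K^{-r/(r-1)}$. Condition \ref{cond:dim} allows $p$ to be exponentially large in $n$. Condition \ref{cond:poly} is used only for the lower bounds, where it makes $\log(p/s)$ comparable to $\log p$.

\subsection{Main Results}
In the upper bounds, $C_1$ is fixed first, and then $C_2$ and $c_*$ are chosen in terms of it.

\begin{theorem}[Rates of convergence]\label{thm:rate}
Assume Conditions \ref{cond:class} and \ref{cond:dim}. Take $\ve=C_1\eta$ and $\lambda=C_2\lambda_*$, where $C_1$ and $C_2$ are sufficiently large and
\[
\lambda_*=\left(\frac{\log p}n\right)^{\kappa_0}+\left(\frac sp\right)^{\kappa_q}.
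\]
Then, with probability at least $1-C(n^{-1}+p^{-1})$,
\[
\|\what\bSigma-\bSigma_0\|_{\max}\le C\eta^{\kappa_0},\qquad\|\what\bSigma-\bSigma_0\|_2\le\|\what\bSigma-\bSigma_0\|_1\le Cs\lambda_*^{1-q}.
\]
\end{theorem}

When $r>4$ and $q>0$, the threshold can be of smaller order than the worst entrywise bias $\sqrt{s/p}$. Some spurious entries may then survive. Their total effect is harmless, because the large part of the bias has a small Euclidean norm in every row.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Assume Conditions \ref{cond:dim} and \ref{cond:poly}. There is a constant $c>0$ such that every estimator $\widetilde\bSigma$ based on $\bX_1,\dots,\bX_n$ satisfies
\[
\sup_{\cP(q,s,r,K)}P\bigl(\|\widetilde\bSigma-\bSigma_0\|_{\max}\ge c\eta^{\kappa_0}\bigr)\ge\frac17.
\]
If in addition $q\kappa_q<1/2$, which holds whenever $r\le4$ or $q\le2/3$, then
\[
\sup_{\cP(q,s,r,K)}P\bigl(\|\widetilde\bSigma-\bSigma_0\|_2\ge cs\lambda_*^{1-q}\bigr)\ge\frac17.
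\]
\end{theorem}

For $r=4$ and every $q\in[0,1)$, the minimax rate in the spectral norm is therefore
\[
s\left(\frac{\log p}n+\frac sp\right)^{(1-q)/2}.
\]
In this case compositions carry an effective sample size of order $\min\{n,(p/s)\log p\}$. The lower bound for the sampling term is proved with the bases observed. Hence, where that term dominates, measuring the absolute abundances would not improve the rate.

\begin{theorem}[Support recovery]\label{thm:supp}
Assume Conditions \ref{cond:class} and \ref{cond:dim}. Take $\ve=C_1\eta$ and $\lambda=C_2\eta^{\kappa_0}$, with $C_1$ and $C_2$ sufficiently large. With probability at least $1-C(n^{-1}+p^{-1})$, we have $\sgn(\hat\sigma_{ij})=\sgn(\sigma_{ij}^0)$ for all $(i,j)$ such that $\sigma_{ij}^0=0$ or $|\sigma_{ij}^0|\ge2\lambda$.
\end{theorem}

For bounded $s$, $r\ge4$, and large $n$, this recovers edges stronger than a constant multiple of $p^{-1/2}$. Proposition \ref{prop:lognormal} shows that this order cannot be lowered.

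Sequencing data are counts, and many of their zeros are due to sampling. On the abundance scale no new theory is needed for them, because the sampled proportions are the exact composition of another basis with the same off-diagonal covariances.

\begin{corollary}[Count data]\label{cor:counts}
Suppose that only counts $(M_1,\dots,M_p)$ are observed, independently across samples. Given $\bW$ and a depth $M\ge M_0\ge3$, which may depend on $\bW$, let the counts be multinomial with parameters $M$ and $\bX$. Assume that $M_0\min_jm_j/\sum_im_i\ge\nu$ for a constant $\nu>0$. Then Theorems \ref{thm:rate} and \ref{thm:supp} hold for the off-diagonal part of the estimator computed from the proportions $M_j/M$, with constants depending also on $\nu$.
\end{corollary}

\section{Discussion}
Sparsity makes a weighted total of the abundances nearly constant, with relative standard deviation at most of order $\sqrt{s/p}$. On the log scale, this fluctuation affects covariances only at second order. On the abundance scale it can be correlated with the product of two centered abundances, and it then acts at first order. The loss of a square root is the price of working without logarithms. In return, zeros and multinomial sampling need no special treatment.

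Some questions remain. We have not determined the spectral minimax rate when $q\kappa_q\ge1/2$, which requires both $r>4$ and $q>2/3$. Theorems \ref{thm:ident} and \ref{thm:rate} still hold there, and they show that the estimator is optimal whenever the identification term dominates. The tuning parameters depend on the class, and we have not analyzed a data-driven choice or a version without sample splitting. Corollary \ref{cor:counts} does not cover the variances, which counting inflates. Finally, our results are theoretical, and we report no numerical comparison with COAT, whose target is a different matrix.

\appendix
\numberwithin{equation}{section}
\section*{Appendix: Proofs}
\addtocounter{section}{1}
\setcounter{equation}{0}

We write $\delta=s/p$ and $\sigma_{ij}=\sigma_{ij}^0$. Constants $c$ and $C$ may change from line to line. Theorem \ref{thm:rate} is proved before Theorem \ref{thm:ident}, which uses it.

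\subsection{Proof of Proposition \ref{prop:lognormal}}
The basis $\bW'$ will be a scalar multiple of $\bW$, so we may rescale the coordinates and assume $\boldsymbol\mu=\mathbf0$. Let $\bY=\log\bW$, let $\bar Y$ be the average of its coordinates, and let $\bU=e^{-\bar Y}\bW$. Then $\bar Y\sim N(0,1/p)$ is independent of $\bU$. Define
\[
h_0(x)=\frac{\cos(x+1/2)-e^{-1}\cos(1/2)}2,\qquad H(x)=\frac{\cos(x+1/2)-\cos(1/2)}{2e}.
\]
Then $|h_0|\le1$, $H(x)=Eh_0(x+\sqrt2Z)$ for standard normal $Z$, and $H(0)=H(-1)=0\ne H(1)$. The variable $h=h_0(Y_1-Y_3)h_0(Y_2-Y_4)$ is a function of $\bU$.

Put $\epsilon=1/(2\sqrt p)\le1/4$, and define $\rho\ge0$ by $1+\rho^2=e^{1/p}(1+2\epsilon h)/(1+\epsilon h)^2$. The right side is at least one, because $(e^{1/p}-1)(1+2\epsilon h)\ge1/(2p)\ge\epsilon^2h^2$, and it is at most $e^{1/4}$. With an independent fair sign $\xi$, let
\[
F=e^{1/(2p)}(1+\epsilon h)(1+\rho\xi)>0,\qquad\bW'=F\bU.
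\]
Then $E(F^l\mid\bU)=(1+l\epsilon h)Ee^{l\bar Y}$ for $l=1,2$. For nonnegative integers $a_1,\dots,a_p$ with sum $l\in\{1,2\}$, exponential tilting of the normal law gives
\[
E\prod_j(W_j')^{a_j}=E\Bigl\{(1+l\epsilon h)\prod_jW_j^{a_j}\Bigr\}=\{1+l\epsilon H(a_1-a_3)H(a_2-a_4)\}E\prod_jW_j^{a_j}.
\]
The product $H(a_1-a_3)H(a_2-a_4)$ vanishes unless $a_1=a_2=1$. So all first and second moments agree except that of the pair $(1,2)$, whose correlation becomes $H(1)^2/\{(e-1)\sqrt p\}$. The moment bounds hold because $F$ is bounded and $\log U_j$ is centered normal with variance at most one.

\subsection{Proof of Proposition \ref{prop:scales}}
(a) Two bases with the same law of $\bX$ have the same variances of log-ratios. Their log covariance matrices therefore differ by $\boldsymbol\alpha\bone^T+\bone\boldsymbol\alpha^T$ for some $\boldsymbol\alpha$. This difference has at most two nonzero off-diagonal entries per row. If $\alpha_i\ne0$, then $\alpha_j=-\alpha_i$ for at least $p-3\ge4$ indices $j$. The row of any such $j$ has at least three nonzero off-diagonal entries, a contradiction.

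(b) Raise the two bases of Proposition \ref{prop:lognormal} to the power $1/\alpha$.

(c) We first recall the classical characterization of homogeneous means \citep[Theorem 84]{Hardy}. Normalize $\phi(1)=0$, and suppose that $\phi(t\,\cdot)$ is an affine function of $\phi$ for every $t>0$. Then $\phi(tw)=A(t)\phi(w)+\phi(t)$ for some function $A$. Exchanging $t$ and $w$ shows that $A=1+k\phi$ for a constant $k$. If $k=0$, then $\phi(tw)=\phi(t)+\phi(w)$, and otherwise $A(tw)=A(t)A(w)$. By continuity, $\phi$ falls under (a) or (b).

In the remaining case there are $t>0$ and points $w_1,w_2,w_3$ on which $1$, $\phi$, and $\phi(t\,\cdot)$ are linearly independent. Choose $h\in\mathbb R^3$ orthogonal to the first two of these vectors but not to the third. For a small fixed $\epsilon>0$, let $P(W_1=w_i,W_2=w_j)=1/9+\epsilon h_ih_j$, and let the other coordinates be independent and uniform on the three points. For any function $f$,
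\[
\Cov\{f(W_1),f(W_2)\}=\epsilon\Bigl\{\sum_ih_if(w_i)\Bigr\}^2.
\]
This is zero for $f=\phi$ and positive for $f=\phi(t\,\cdot)$. The bases $\bW$ and $t\bW$ have the required properties.

\subsection{Auxiliary Lemmas}
For balancing weights $\bu$, define the probability vector $\bw$ by $w_j=u_jm_j/\sum_iu_im_i$.

\begin{lemma}\label{lem:balance}
The system \eqref{eq:balance} always has a nonzero nonnegative solution. Under Condition \ref{cond:class}, with probability at least $1-pe^{-N/(8K^4)}-4K^4/N$, every such solution satisfies
\begin{equation}\label{eq:spread}
\max_jw_j\le32K^2/p.
\end{equation}
\end{lemma}

\begin{proof}
The rows and columns of a positive matrix can be scaled to have any positive sums with equal totals \citep{Sinkhorn}. Hence, for the table $(X_{kj}+\epsilon)$, some probability vector $\bu^\epsilon$ makes every left side of \eqref{eq:balance} equal to $1/p$. Let $\bu$ be a limit point as $\epsilon\downarrow0$. Each summand for $\bu$ and the original table is either the limit of the corresponding summands or zero. So $\bu$ solves \eqref{eq:balance}.

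Let $E_N$ denote the average over $I_1$, and put $D=\bw^T\bV$ and $V_j^-=\min(V_j,K^2)$. Since $(v-K^2)_+\le v^2/(4K^2)$, we have $EV_j^-\ge3/4$. Since $(x-2)_+\le(x-1)^2/4$, we have $E(E_NV_j-2)_+\le K^2/(4N)$. By the inequalities of Hoeffding and Markov, with the stated probability,
\[
\min_jE_NV_j^-\ge\frac12,\qquad\sum_j(E_NV_j-2)_+\le\frac p{16K^2}.
\]
This event does not involve $\bu$. The system \eqref{eq:balance} reads $E_N(w_jV_j/D)\le2/p$. If $w_j>0$, then $D>0$ wherever $V_j>0$, and the Cauchy--Schwarz inequality gives
\[
\frac14\le(E_NV_j^-)^2\le E_N(V_j^-/D)\,E_N(V_j^-D)\le\frac{2K^2}{pw_j}E_ND.
\]
Thus $\max_jw_j\le8K^2E_ND/p$. It follows that
\[
E_ND\le2+(\max_jw_j)\sum_j(E_NV_j-2)_+\le2+\tfrac12E_ND.
\]
Hence $E_ND\le4$, which proves \eqref{eq:spread}.
\end{proof}

Now fix a probability vector $\bw$ satisfying \eqref{eq:spread}. Let $D=\bw^T\bV$, $G=\{|D-1|\le1/2\}$, and $\zeta=D^{-2}I(G)-1$, with $\zeta=-1$ off $G$. Put $\tilde V_j=V_j-1$, and define $\bB=(b_{ij})$ by
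\[
b_{ij}=E(\zeta\tilde V_i\tilde V_j).
\]

\begin{lemma}\label{lem:bias}
Assume Condition \ref{cond:class} and $\delta\le1$. Then $P(G^c)\le C\delta$ and, uniformly in $i$ and $j$,
\begin{equation}\label{eq:moments}
E\{V_jD^{-1}I(G)\}=1+O(\delta^{1-1/r}),\quad E\{V_iV_jD^{-2}I(G)\}=1+\sigma_{ij}+b_{ij}+O(\delta^{1-1/r}).
\end{equation}
Moreover, $\|\bB\|_{\max}\le C\delta^{\kappa_0}$, and $\bB=\bB'+\bB''$ with
\begin{equation}\label{eq:split}
\|\bB'\|_{\max}\le C\delta^{\kappa_q},\qquad\max_i\sum_j(b_{ij}'')^2\le Cs\delta^{(2-q)\kappa_q}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|\sigma_{ij}|\le K^2$, we have $\|\bSigma_0\|_2\le\|\bSigma_0\|_1\le K^2s$. By \eqref{eq:spread}, $|\Cov(V_j,D)|\le C\delta$ for all $j$, and hence $\Var(D)\le C\delta$. Also $ED=1$, so $P(G^c)\le C\delta$. As $|\zeta|\le\min(3,6|D-1|)$, we have $E\zeta^2\le C\delta$.

For $l=1,2$, write $D^{-l}I(G)-1=-l(D-1)+\rho_l$. Then $|\rho_l|\le C\min\{|D-1|,(D-1)^2\}$, so that $|\rho_l|^{r/(r-1)}\le C(D-1)^2$. For $Q=1$ or $Q=V_j$, H\"older's inequality yields
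\[
\bigl|E[Q\{D^{-l}I(G)-1\}]\bigr|\le2|\Cov(Q,D)|+K\|\rho_l\|_{L^{r/(r-1)}}\le C\delta^{1-1/r}.
\]
Together with $V_iV_j=\tilde V_i\tilde V_j+V_i+V_j-1$, this proves \eqref{eq:moments}.

By H\"older's inequality again, $|b_{ij}|\le4K^2\|\zeta\|_{L^{r/(r-2)}}$. If $r\ge4$, this is at most $C\|\zeta\|_{L^2}\le C\delta^{1/2}$. If $r<4$, then $|\zeta|^{r/(r-2)}\le C\zeta^2$, and the bound is $C\delta^{1-2/r}$. This proves the bound on $\|\bB\|_{\max}$. It also proves \eqref{eq:split} for $r<4$, with $\bB''=\mathbf0$.

Let $r\ge4$ and $t=\delta^{(1-q)\kappa_q}$. By \eqref{eq:kappa},
\begin{equation}\label{eq:t}
t^{4/r-1}\delta^{1-2/r}=\delta^{\kappa_q}.
\end{equation}
Define $\bB'$ and $\bB''$ by replacing $\zeta$ with $\zeta'=\zeta I(|\zeta|>t)$ and $\zeta''=\zeta I(|\zeta|\le t)$. Since $r/(r-2)\le2$,
\[
|b_{ij}'|\le C\{t^{r/(r-2)-2}E\zeta^2\}^{1-2/r}\le Ct^{4/r-1}\delta^{1-2/r}=C\delta^{\kappa_q}.
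\]
Row $i$ of $\bB''$ is the covariance between $\bV$ and $\zeta''\tilde V_i$. Testing it against unit vectors gives
\[
\sum_j(b_{ij}'')^2\le\|\bSigma_0\|_2E(\zeta''\tilde V_i)^2\le Cs\{E|\zeta''|^{2r/(r-2)}\}^{1-2/r}\le Cs\,t^{4/r}\delta^{1-2/r}.
\]
By \eqref{eq:t}, the last expression equals $Cs\,t\delta^{\kappa_q}=Cs\delta^{(2-q)\kappa_q}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume Conditions \ref{cond:class} and \ref{cond:dim}, and let $\ve=C_1\eta$ with $C_1$ sufficiently large. With probability at least $1-C(n^{-1}+p^{-1})$, the bound \eqref{eq:spread} holds and
\[
\max_{i,j}|\hat\gamma_{ij}-\sigma_{ij}-b_{ij}|\le C\lambda_*.
\]
The constants do not depend on $C_2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:balance}, we may condition on the sample $I_1$ and assume \eqref{eq:spread}. Let $Z_j=V_j/D$, with $Z_j=0$ if $D=0$. Then $R_{kj}=a_jZ_{kj}$ with $a_j=m_j/\sum_iu_im_i>0$. Rescaling a column does not change $\hat\gamma_{ij}$, so we work with the $Z_{kj}$ and with the levels $t_j=\hat t_j/a_j$. Note that $Z_j\le2V_j$ on $G$.

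We first control these levels. Put $T=2K\eta^{-1/r}$. If $C_1$ is large, then
\[
P(Z_j>T)\le P(G^c)+P(V_j>T/2)\le C\eta\le\ve/2.
\]
Let $z_j=\inf\{z\colon P(Z_j>z)\le4\ve\}$, so that $P(Z_j>z_j)\le4\ve\le P(Z_j\ge z_j)$. The event $t_j>T$ requires at least $N\ve$ values above $T$. The event $t_j<z_j$ requires fewer than $N\ve$ values at or above $z_j$. By Chernoff's bounds, each has probability at most $e^{-N\ve/6}$, which is at most $p^{-2}$ if $C_1\ge36$. We may therefore condition also on the sample $I_2$ and assume, for a new observation, that
\[
t_j\le T,\qquad P(Z_j>t_j)\le4\ve,\qquad j=1,\dots,p.
\]

Put $\check Z_j=\min(Z_j,t_j)$. By H\"older's inequality,
\[
|E\check Z_i\check Z_j-E\{Z_iZ_jI(G)\}|\le T^2P(G^c)+4K^2(8\ve)^{1-2/r}\le C\eta^{1-2/r}.
\]
In the same way, $|E\check Z_j-E\{Z_jI(G)\}|\le C\eta^{1-1/r}$. Furthermore,
\[
E\check Z_j^4\le T^4P(G^c)+E\min(2V_j,T)^4\le C(1+\eta^{1-4/r}).
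\]
The variables $\check Z_j$ and $\check Z_i\check Z_j$ are bounded by $T^2$. Bernstein's inequality and a union bound show that, with probability at least $1-C/p$, all their averages over $I_3$ differ from their means by at most
\[
C\sqrt{\frac{(1+\eta^{1-4/r})\log p}n}+\frac{CT^2\log p}n\le C\left(\sqrt{\frac{\log p}n}+\eta^{1-2/r}\right)\le C\lambda_*.
\]
The last step uses $\kappa_0\le1/2$ and $\kappa_0\le\kappa_q\le1-2/r$. By \eqref{eq:moments}, the numerator of $\hat\gamma_{ij}+1$ is thus $1+\sigma_{ij}+b_{ij}+O(\lambda_*)$, and each factor in the denominator is $1+O(\lambda_*)$. The result follows, since $\sigma_{ij}$ and $b_{ij}$ are bounded and $\lambda_*$ is small by Condition \ref{cond:dim}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:supp} and Corollary \ref{cor:counts}}
We work on the event of Lemma \ref{lem:conc}. Since $\lambda_*\le2\eta^{\kappa_0}$, Lemma \ref{lem:bias} gives
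\begin{equation}\label{eq:max}
\max_{i,j}|\hat\gamma_{ij}-\sigma_{ij}|\le C\eta^{\kappa_0}.
\end{equation}
Thresholding moves each entry by at most $\lambda$, so the entrywise bound of Theorem \ref{thm:rate} follows.

For the other bound, we claim that if $z=\sigma+e+b$ with $|e|\le\lambda/4$, then
\begin{equation}\label{eq:threshold}
|S_\lambda(z)-\sigma|\le3\min(|\sigma|,\lambda)+25b^2/\lambda.
\end{equation}
Indeed, the left side is always at most $5\lambda/4+|b|\le3\lambda/2+b^2/\lambda$. This gives \eqref{eq:threshold} when $|\sigma|\ge\lambda/2$ or $|b|\ge\lambda/4$. In the remaining case $|z|<\lambda$, and the left side equals $|\sigma|$.

If $C_2$ is large, Lemma \ref{lem:conc} and \eqref{eq:split} let us apply \eqref{eq:threshold} with $z=\hat\gamma_{ij}$, $\sigma=\sigma_{ij}$, and $b=b_{ij}''$. We have $\min(|\sigma|,\lambda)\le|\sigma|^q\lambda^{1-q}$ and $\lambda\ge\delta^{\kappa_q}$. Hence, for every $i$,
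\[
\sum_j|\hat\sigma_{ij}-\sigma_{ij}|\le3s\lambda^{1-q}+Cs\delta^{(2-q)\kappa_q}/\lambda\le Cs\lambda^{1-q}.
\]
The error matrix is symmetric, so its spectral norm obeys the same bound. This proves Theorem \ref{thm:rate}.

With the threshold of Theorem \ref{thm:supp}, \eqref{eq:max} gives $|\hat\gamma_{ij}-\sigma_{ij}|\le\lambda/2$. Then $\hat\sigma_{ij}=0$ whenever $\sigma_{ij}=0$, and $|\hat\sigma_{ij}-\sigma_{ij}|\le3\lambda/2$ in all cases. This proves Theorem \ref{thm:supp}.

For Corollary \ref{cor:counts}, let $W_+=\sum_iW_i$ and let $\xi$ be an independent fair sign. Define
\[
W_j'=\left(1+\frac\xi{\sqrt{M-1}}\right)\frac{W_+M_j}M.
\]
The composition of $\bW'$ is $(M_j/M)_{j=1}^p$. The first factor has conditional mean one and conditional second moment $M/(M-1)$. Therefore $E(W_j'\mid\bW,M)=W_j$ and $E(W_i'W_j'\mid\bW,M)=W_iW_j$ for $i\ne j$, so the means and off-diagonal covariances are unchanged. The binomial moment bound $E(M_j^r\mid\bW,M)\le C(1+MX_j)^r$ gives
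\[
\|W_j'\|_{L^r}\le C\|W_j+W_+/M_0\|_{L^r}\le CK(1+1/\nu)m_j\equiv K'm_j.
\]
Thus $\bW'$ belongs to $\cP(q,(1+K'^2)s,r,K')$, and the two theorems apply to it.

\subsection{Proof of Theorem \ref{thm:ident}}
\emph{Upper bounds.} If two members of the class give the same law to $\bX$, then $\what\bSigma$ has the same law under both. For large $n$ and small $c_*$, each of the two events in Theorem \ref{thm:rate} has probability greater than $1/2$, so they intersect. Apply the triangle inequality and let $n\to\infty$.

\emph{Reduction to bounded sparsity.} Put $b=\lfloor s/14\rfloor\ge s/28$ and $d=2\lfloor p/(2b)\rfloor$. Then $d\asymp p/s$, and $d$ is as large as we wish if $c_*$ is small. Partition the $p$ taxa into $d$ groups of sizes between $b$ and $2b$, and let $\bP$ be the $p\times d$ membership matrix. Suppose that a $d$-dimensional basis $\bW^*$ belongs to $\cP(q,7,r,2)$ and has relative covariance $\bSigma^*$. Then $\bP\bW^*$ belongs to $\cP(q,s,r,K)$ and has relative covariance $\bP\bSigma^*\bP^T$. The block-averaging map
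\[
\mathbf A\mapsto(\bP^T\bP)^{-1}\bP^T\mathbf A\bP(\bP^T\bP)^{-1}
\]
recovers $\bSigma^*$. It does not increase the entrywise norm, and it reduces the spectral norm by a factor of at least $b$. Lower bounds on distances or losses in dimension $d$ therefore transfer to dimension $p$, with an extra factor $b$ in the spectral norm.

\emph{Two proportional bases.} Let $0<\pi\le1/8$, $0<t\le1/2$, $A>0$, and an even $L\in[2,d]$ be given. Put $h=1/(1+t^2)$, and define $h_0$ by $4\pi h+(1-4\pi)h_0=1$, so that $1\le h_0\le5/4$. Let a jump $J$ and two scale factors $F_+,F_-$ have the following joint law.
\[
\begin{array}{c|cccc}
\text{probability}&\pi&\pi&2\pi&1-4\pi\\ \hline
J&2A&0&A&0\\
F_\pm&h(1\pm t)&h(1\pm t)&h(1\mp t)&h_0
\end{array}
\]
Then $0<F_\pm\le3/2$, and direct calculation gives
\begin{gather*}
EF_\pm=1,\qquad v\equiv EF_\pm^2=1+4\pi(1-h)h_0\le1+5\pi t^2,\\
\mu\equiv E(F_\pm J)=E(F_\pm^2J)=4\pi Ah,\qquad\nu_\pm\equiv E(F_\pm^2J^2)=\pi A^2h^2(6+6t^2\pm4t).
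\end{gather*}
Let $\boldsymbol\xi$ and $\boldsymbol\xi'$ be uniform on the sign vectors with sum zero in dimensions $d$ and $L$, independent of each other and of $(J,F_+,F_-)$. For $i\ne j$ we have $E\xi_i\xi_j=-1/(d-1)$ and $E\xi_i'\xi_j'=-1/(L-1)$. Define
\[
U_j=1+a\xi_j+(a'\xi_j'+J)I(j\le L),\qquad\bW^\pm=F_\pm\bU,
\]
where $a,a'\ge0$ are given by
\[
a^2=(d-1)(1-1/v)\le5d\pi t^2,\qquad a'^2=(L-1)(\nu_--\mu^2)/v\le6L\pi A^2.
\]
Here $\nu_-\ge\mu^2$ by Jensen's inequality. The two vectors $\bW^\pm$ are proportional and have the same means $1+\mu I(j\le L)$. For $i\ne j$,
\[
EW_i^\pm W_j^\pm=v\left(1-\frac{a^2}{d-1}\right)+\mu\{I(i\le L)+I(j\le L)\}+\left(\nu_\pm-\frac{va'^2}{L-1}\right)I(i,j\le L).
\]
The first term equals one, so $\Cov(W_i^\pm,W_j^\pm)=(\nu_\pm-\nu_-)I(i,j\le L)$. The variances of $W_j^+$ and $W_j^-$ differ by $(\nu_+-\nu_-)I(j\le L)$. Hence $\bSigma^-$ is diagonal, and $\bSigma^+-\bSigma^-$ is an $L\times L$ block with all entries equal to
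\[
\theta=\frac{8t\pi A^2h^2}{(1+\mu)^2}.
\]

\emph{Choice of parameters.} Write $\kappa=\kappa_q$. Let $\beta=1$ if $r<4$, and $\beta=q\kappa r/(r-2)$ if $r\ge4$, so that $0\le\beta\le1$. With $c_0=1/50$, take
\[
\pi=c_0d^{-\beta},\qquad t=\tfrac12d^{(\beta-1)/2},\qquad A=c_0d^{\beta/r},\qquad L=2\lceil d^{q\kappa}\rceil.
\]
Then $L\le4d^{q\kappa}\le d$ for large $d$. By \eqref{eq:kappa}, $1/2+\beta(r-4)/(2r)=\kappa$ in both cases. Consequently,
\[
d\pi t^2=c_0/4,\qquad\pi A^r=c_0^{r+1},\qquad\pi A^2\le c_0^3d^{-q\kappa},\qquad t\pi A^2=c_0^3d^{-\kappa}/2.
\]
These relations give $a+a'+\|J\|_{L^r}<1/3$. So $\bW^\pm$ are positive, with means at least one and $\|W_j^\pm\|_{L^r}\le2$. Their relative variances are at most $3$. Also $\mu\le1$ and $h\ge4/5$, whence
\[
c_0^3d^{-\kappa}/2\le\theta\le d^{-\kappa},\qquad L\theta^q\le4.
\]
Both bases thus belong to $\cP(q,7,r,2)$, and $\|\bSigma^+-\bSigma^-\|_2=L\theta\ge c_0^3d^{-(1-q)\kappa}$. This proves the lower bound on $\Delta_2$.

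Finally, the pair built for $q=0$ has $L=2$ and $\theta\asymp d^{-\kappa_0}$, and it belongs to $\cP(q,7,r,2)$ for every $q$. This proves the lower bound on $\Delta_{\max}$.

\subsection{Proof of Theorem \ref{thm:lower}}
We use the same reduction to dimension $d$. Condition \ref{cond:poly} gives $\log d\asymp\log p$. Under one member of a pair with the same composition, any estimator errs by at least half their distance with probability at least $1/2$. The pairs above therefore settle the case in which the sampling term is at most a constant multiple of the identification term. In the opposite case, we exhibit families in $\cP(q,7,r,2)$ on which the spectral loss is at least $c\{(\log d)/n\}^{(1-q)\kappa_0}$ with probability at least $1/7$, even if the bases are observed.

\emph{The case $r\le4$.} Here $\kappa_q=\kappa_0=1-2/r\le1/2$. Put $\pi=(\log d)/(8n)\le1/2$; we may assume $\pi\ge1/d$. Let $L=\lfloor\pi^{-q\kappa_0}\rfloor\le\sqrt d$, and form $H=\lfloor d/L\rfloor$ disjoint blocks of $L$ coordinates. Under hypothesis $l\in\{1,\dots,H\}$, each block other than the $l$th independently has all its coordinates equal to $1+\pi^{-1/r}$ with probability $\pi$. All other values equal one. Each of these $H-1$ blocks has constant relative covariance
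\[
\theta=\frac{\pi^{\kappa_0}(1-\pi)}{(1+\pi^{1-1/r})^2}\in[\pi^{\kappa_0}/8,\pi^{\kappa_0}].
\]
The $L^r$-norms are at most $2$ and $L\theta^q\le1$, so these laws are in the class. Any two are at spectral distance $L\theta\ge\pi^{(1-q)\kappa_0}/16$.

Under the uniform prior, the posterior of $l$ is uniform on the blocks that show no jump in the sample. A block other than the $l$th shows no jump with probability $(1-\pi)^n\ge d^{-1/4}$. Since $H\ge\sqrt d-1$, at least one such block exists with probability at least $1/2$ when $d$ is large. Every decision on $l$ is therefore wrong with probability at least $1/4$, which gives the claim.

\emph{The case $r>4$.} We adapt the parameter set of \citet{Cai} to sign variables. Put $c_1=1/2-q\kappa_q>0$ and $\rho=\{c_1(\log d)/n\}^{1/2}\le1$; we may assume $\rho\ge d^{-\kappa_q}$. Let $H=d/2$ and $k=\lfloor\rho^{-q}\rfloor$, so that $k\rho\le1$ and $k^2\le d^{1-2c_1}$. A parameter consists of bits $\alpha_1,\dots,\alpha_H$ and $k$-subsets $J_1,\dots,J_H$ of $\{1,\dots,H\}$, with no index lying in more than $2k$ of the subsets. Let $\xi_1',\dots,\xi_H'$ be independent fair signs. Given these, let $\xi_1,\dots,\xi_H$ be independent signs with means $\rho\alpha_i\sum_{j\in J_i}\xi_j'$. Take $\bW^*=\bone+(\boldsymbol\xi,\boldsymbol\xi')/2$, which has mean $\bone$. We have
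\[
\Cov(\xi_i,\xi_j')=\rho\alpha_iI(j\in J_i),\qquad\Cov(\xi_i,\xi_l)=\rho^2\alpha_i\alpha_l|J_i\cap J_l|\quad(l\ne i).
\]
Since $\sum_l|J_i\cap J_l|\le2k^2$, the $q$th powers in any row of $\bSigma^*$ sum to at most $1+k\rho^q+2k^2\rho^{2q}\le4$ or to at most $1+2k\rho^q\le3$. So these laws are in the class.

Give the parameters the uniform prior, fix $i$, and condition on all $(\alpha_l,J_l)$ with $l\ne i$. Then $\alpha_i$ is a fair bit. Independently of it, $J_i$ is a uniform $k$-subset of the indices used fewer than $2k$ times by the other sets, and there are at least $H/2=d/4$ such indices. For one observation, the likelihood ratio of $(\alpha_i=1,J_i=J)$ to $\alpha_i=0$ is $1+\rho\xi_i\sum_{j\in J}\xi_j'$. Let $J$ and $J'$ be independent copies of $J_i$. The chi-squared divergence of the mixture with $\alpha_i=1$ from the law with $\alpha_i=0$ satisfies
\[
1+\chi^2=E(1+\rho^2|J\cap J'|)^n\le Ee^{n\rho^2|J\cap J'|}\le\left(1+\frac{4k}de^{n\rho^2}\right)^k\le\exp(4d^{-c_1}).
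\]
The second inequality uses the fact that the moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \citep[Theorem 4]{Hoeffding}. For large $d$ we get $\chi^2\le1$, so every decision on $\alpha_i$ is wrong with probability at least $1/4$.

The entries of $\bSigma^*$ in the row of $\xi_i$ and the columns of $\boldsymbol\xi'$ sum to $\alpha_ik\rho/4$. Given an estimator $\widetilde\bSigma^*$, decide $\alpha_i=1$ if the corresponding estimated sum exceeds $k\rho/8$. Let $f$ be the fraction of wrong decisions. Applying the error matrix to the normalized indicator of the last $H$ coordinates shows that
\[
\|\widetilde\bSigma^*-\bSigma^*\|_2\ge\sqrt f\,k\rho/8.
\]
Since $Ef\ge1/4$ and $f\le1$, we have $P(f\ge1/8)\ge1/7$. As $k\rho\ge\rho^{1-q}/2$, the claim follows.

\emph{The entrywise norm.} Take the families built for $q=0$, for which the restriction $q\kappa_q<1/2$ is void. Their matrices have at most four nonzero entries per row, each at most one in absolute value, so they lie in the class for every $q$. Given an estimator, choose the member of the family nearest to it in the entrywise norm. The spectral loss of this member is at most $16$ times the entrywise loss of the estimator. The spectral bound for $q=0$ thus gives the entrywise bound $c\{(\log d)/n\}^{\kappa_0}$.

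\end{document}
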